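# ON DOUBLE-HIERARCHICAL VARIATIONAL INEQUALITIES UNDER A MINTY CONDITION WITH AN UNKNOWN COERCIVE MULTIPLIER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a solvable variational inequality posed over the solution set of another one in a real Hilbert space. The lower-level operator $A_1$ is $L$-Lipschitz with a demiclosed residual, and the upper-level operator $A_2$ is Lipschitz. We replace pseudomonotonicity of $A_1$ by a weak Minty inequality at the sought solution, with parameter below $1/L$. It has to hold only after multiplication by an unknown bounded coercive linear operator $M$, which may be nonsymmetric. Given bounds on the constants, an averaged projection method with fractional memory converges strongly to the solution selected by $MA_2$, if $MA_2$ is strongly monotone. The case $M=I$ covers every problem in a theorem of Liu, Tan and Cho. In a separable space, a multistart version converges strongly to the solution selected by a strongly monotone $A_2$ itself, and needs the inequality only locally. The bound on the order of the memory is sharp apart from its endpoint. No deterministic method achieves the second result without separability, or with positive definiteness in place of coercivity.

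*2020 Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Key words and phrases.* Variational inequality, hierarchical problem, Minty condition, fractional memory, strong convergence.

## 1. Introduction-preliminaries

**Problem 1.1.** Given a real Hilbert space $H$, a nonempty set $K\subset H$ and an operator $A:H\to H$,

$$\text{find a point of }\ VI(K,A):=\{x\in K:\langle Ax,z-x\rangle\ge0\ \ \forall z\in K\}.$$

Optimality conditions, Nash equilibria and traffic equilibria take this form. Such models often have many solutions, and a second variational inequality can be used to choose one.

Throughout, $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$ and normal cone $N_C$. The map $P_C$ is nonexpansive, and $y=P_Cx$ exactly when $x-y\in N_C(y)$. An operator $A$ is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. It is *$\kappa$-strongly monotone*, with $\kappa>0$, if $\langle Ax-Ay,x-y\rangle\ge\kappa\|x-y\|^2$ for all $x,y$. In the latter case $VI(K,A)$ has at most one point, whether or not $K$ is convex.

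**Problem 1.2.** Given Lipschitz operators $A_1,A_2:H\to H$,

$$\text{find }x^*\in VI(\Gamma,A_2),\qquad\text{where }\Gamma:=VI(C,A_1).$$

We write $L>0$ for a Lipschitz constant of $A_1$. The set $\Gamma$ is the zero set of the residual
$$r(x):=\|x-P_C(x-A_1x)\|,$$
which is $(2+L)$-Lipschitz. We call $r$ *demiclosed* if $x_j\rightharpoonup x$ and $r(x_j)\to0$ imply $x\in\Gamma$.

Liu, Tan and Cho [11] combined the extragradient method [9], the hybrid steepest descent method [24] and an inertial term:

$$\begin{cases}w_k=x_k+\alpha_k(x_k-x_{k-1}),\\ y_k=P_C(w_k-\lambda_kA_1w_k),\\ x_{k+1}=(I-\chi\mu_kA_2)P_C(w_k-\lambda_kA_1y_k).\end{cases}\tag{1.1}$$

Their Theorem 2.3 asserts strong convergence to the solution of Problem 1.2, assumed to exist, when $A_1$ is pseudomonotone and sequentially weakly continuous and $A_2$ is strongly monotone. There $\chi>0$ is small, the steps $\lambda_k$ lie in a compact subset of $(0,1/L)$, $\mu_k\to0$, $\sum\mu_k=\infty$, and $\alpha_k\|x_k-x_{k-1}\|=o(\mu_k)$.

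**Remark 1.3.** The last projection is printed in [11] as $P_C(y_k-\lambda_kA_1y_k)$. That version can diverge. If $C=\mathbb R^2$, $A_1$ is the rotation by a right angle, $A_2=I$, $\chi=1$ and $\alpha_k=0$, it gives $\|x_{k+1}\|=(1-\mu_k)(1+\lambda_k^2)\|x_k\|$. We therefore read the method as (1.1).

Related strong convergence theorems also treat pseudomonotone lower levels [20], including multivalued ones [23]. Recent results with a merely monotone upper level assume a monotone lower level [2, 18]. For nonconvex minimization at both levels, [3] obtains approximate stationarity. For a single variational inequality, pseudomonotonicity has been relaxed to quasimonotonicity with a Minty solution [10], and to the *weak Minty condition* [6]

$$\langle v,y-x^*\rangle\ge-\rho\|v\|^2\qquad\forall y\in C,\ v\in A_1y+N_C(y).\tag{1.2}$$

The range $\rho<1/L$ is reached in [1].

We weaken (1.2) as follows. A *multiplier with constant $m\in(0,1]$* is a linear operator $M:H\to H$ such that
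$$\|M\|\le1,\qquad\langle Mx,x\rangle\ge m\|x\|^2\quad\forall x\in H.$$
Every bounded coercive linear operator is a multiplier after scaling. Our hypothesis is

$$\langle Mv,\,y+\rho v-x^*\rangle\ge0\qquad\forall y\in C,\ v\in A_1y+N_C(y).\tag{1.3}$$

We say that (1.3) holds *locally* if it is required only for $(y,v)$ in a norm neighborhood of $(x^*,0)$. Both versions remain true when $\rho$ is increased.

For $M=I$, (1.3) is (1.2). If $A_1$ is pseudomonotone, it holds with $M=I$ and $\rho=0$ at every $x^*\in\Gamma$. If $C$ is a finite product and $M$ multiplies each block by a positive weight, as in Rosen's games [17], then $MN_C=N_C$, and pseudomonotonicity of $MA_1$ suffices. A nonsymmetric $M$ allows solutions that repel the trajectories of $\dot x=-A_1x$.

We need two lemmas. The first is known, and the argument for (c) follows Vuong [22].

**Lemma 1.4.** *The residual $r$ is demiclosed in each of the following cases:*

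(a) *$\dim H<\infty$;*

(b) *$C=H$ and $A_1$ is sequentially weakly continuous;*

(c) *$A_1$ is pseudomonotone and sequentially weakly continuous.*

*Proof.* Cases (a) and (b) are immediate. In case (c), let $x_j\rightharpoonup x$ and $r(x_j)\to0$, and put $y_j=P_C(x_j-A_1x_j)$. Then $y_j\rightharpoonup x\in C$. If $A_1x=0$, we are done. Otherwise $\liminf\|A_1y_j\|>0$.

Fix $z\in C$. The projection inequality and Lipschitz continuity give $\langle A_1y_j,z-y_j\rangle\ge-\varepsilon_j$ with $0\le\varepsilon_j\to0$. The points $z_j=z+\varepsilon_jA_1y_j/\|A_1y_j\|^2$ converge to $z$ and satisfy $\langle A_1y_j,z_j-y_j\rangle\ge0$. Hence $\langle A_1z_j,z_j-y_j\rangle\ge0$, and in the limit $\langle A_1z,z-x\rangle\ge0$. Replacing $z$ by $x+t(z-x)$ and letting $t\downarrow0$ gives $x\in\Gamma$. □

**Lemma 1.5.** *Let $r$ be demiclosed, and let $a,x^*\in H$ satisfy $\langle a,p-x^*\rangle\ge0$ for all $p\in\Gamma$. For every $\varepsilon>0$ there is $\beta>0$ such that*
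$$\langle a,x^*-w\rangle\le\varepsilon(1+\|w-x^*\|^2)+\beta r(w)^2\qquad\forall w\in H.$$

*Proof.* Suppose that, for each $j$, a point $w_j$ violates the inequality with $\beta=j$. The quadratic term makes $\{w_j\}$ bounded, and therefore $r(w_j)\to0$. A weak cluster point $p$ lies in $\Gamma$ and satisfies $\langle a,x^*-p\rangle\ge\varepsilon$, a contradiction. □

We prove two strong convergence theorems under (1.3), with $\rho<1/L$ and $r$ demiclosed. Neither method has access to $M$. Theorem 2.3 holds in every Hilbert space, and finds the point of $VI(\Gamma,MA_2)$ when it exists and $MA_2$ is strongly monotone. Theorem 2.6 solves Problem 1.2 itself in separable spaces, when it is solvable and $A_2$ is strongly monotone, under the local condition. To our knowledge, convergence with an arbitrary unknown multiplier is new in infinite dimensions even for a single variational inequality.

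The main device is to replace the inertial term by a fractional sum of all past directions. Its weights are classical [12]. Matignon [13] showed that fractional dynamics enlarge the stability sector of linear systems. Our estimate uses frequency-domain positivity [15] and the addition of phases, as in [4]. It can be read as a regret bound against affine deviations, a notion applied to variational inequalities in [25]. The multiscale methods of [5, 16] suggested that such a bound could be independent of the dimension.

## 2. Algorithms and convergence

The following assumptions are in force in this section.

- The set $C\subset H$ is nonempty, closed and convex.
- The operator $A_1:H\to H$ is $L$-Lipschitz, and $r$ is demiclosed.
- The operator $A_2:H\to H$ is Lipschitz.

Given $m\in(0,1]$ and $\rho\in[0,1/L)$, choose $\lambda\in(\rho,1/L)$ and put $\delta=\frac m2(1-\rho/\lambda)$. Then choose an integer $q\ge1$ and numbers $\tau>0$, $\gamma\in(0,1)$ with

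$$(\lambda L)^q\le\frac\delta4,\qquad\tau\le\frac\delta4,\qquad\sin\frac{\gamma\pi}2<m.\tag{2.1}$$

For $w\in H$, let $y^0=w$ and $y^{j+1}=P_C(w-\lambda A_1y^j)$, and define
$$Yw=y^q,\qquad Dw=w-y^q-\lambda(A_1y^{q-1}-A_1y^q).$$
These maps are continuous, and $Yp=p$, $Dp=0$ for $p\in\Gamma$. If $\rho=0$, one may take $\lambda=m/(8L)$ and $q=1$. Then $I-D$ is Tseng's map [21], which costs one projection.

Finally, define the weights $a_j$ by
$$\varphi(z):=(1-z)^{-\gamma}=\sum_{j\ge0}a_jz^j,\qquad\text{that is,}\quad a_0=1,\quad a_j=\frac{j-1+\gamma}{j}\,a_{j-1}.$$

> **Algorithm 1**
>
> **Require:** $\lambda,q,\tau,\gamma$ as above, positive numbers $(\mu_k)_{k\ge0}$, and $u\in H$.
> **Ensure:** The sequence $\{x_k\}$.
> Set $w_0=x_0=u$ and $s_0=0$.
> **for** $k=0,1,\dots$ **do**
> &emsp;$g_k:=Dw_k+\mu_kA_2w_k$.
> &emsp;$w_{k+1}:=u-\tau\sum_{l=0}^ka_{k+1-l}\,g_l$.
> &emsp;$s_{k+1}:=s_k+\mu_k$ and $x_{k+1}:=x_k+\frac{\mu_k}{s_{k+1}}(w_k-x_k)$.
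> **end for**

Thus $x_n=s_n^{-1}\sum_{k<n}\mu_kw_k$. In the limiting case $\gamma=1$ the update would be $w_{k+1}=w_k-\tau g_k$. For $\gamma<1$ the weights decrease to zero, so every step is gradually withdrawn.

The analysis rests on two estimates. The first is a relative-error estimate for an approximate resolvent, of the kind used in [1, 19].

**Proposition 2.1.** *For every $w\in H$, the vector $v=Dw/\lambda$ belongs to $A_1(Yw)+N_C(Yw)$, and*
$$r(w)\le c_0\|Dw\|,\qquad c_0:=\lambda^{-1}+4+2L.\tag{2.2}$$
*If $M$ is a multiplier with constant $m$ and the pair $(Yw,v)$ satisfies the inequality in (1.3), then*
$$\langle MDw,w-x^*\rangle\ge\delta\|Dw\|^2.\tag{2.3}$$

*Proof.* Write $y=Yw$, $d=Dw$ and $e=\lambda(A_1y^{q-1}-A_1y^q)$, so that $w-y=d+e$. The inclusion follows from $w-\lambda A_1y^{q-1}-y\in N_C(y)$.

Put $t=(\lambda L)^q\le1/8$ and $b=\|w-y^1\|$. The map $P_C(w-\lambda A_1\,\cdot\,)$ is a $\lambda L$-contraction. Hence $\|e\|\le tb$ and
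$$b\le\|w-y^q\|+\|y^q-y^{q+1}\|+\|y^{q+1}-y^1\|\le2\|w-y\|+tb\le2\|d\|+3tb.$$
It follows that $b\le4\|d\|$, $\|e\|\le\delta\|d\|$ and $\|w-y\|\le2\|d\|$.

Since $y=P_C(y+v-A_1y)$, we have $r(y)\le\|v\|$. Lipschitz continuity of $r$ now gives (2.2). Finally,
$$w-x^*=(y+\rho v-x^*)+(1-\rho/\lambda)d+e.$$
Taking the inner product with $Md$ gives $\langle Md,w-x^*\rangle\ge2\delta\|d\|^2-\delta\|d\|^2$. □

The second estimate holds for all multipliers with constant $m$ at once. This is why the algorithm does not need to know $M$.

**Proposition 2.2.** *Let $u,p,g_0,\dots,g_{n-1}\in H$ be arbitrary, and put $w_k=u-\tau\sum_{l<k}a_{k-l}g_l$. For every multiplier $M$ with constant $m$,*
$$\sum_{k<n}\big(\langle Mg_k,w_k-p\rangle-\tau\|g_k\|^2\big)\le\Theta\,n^{1-\gamma}\|u-p\|^2,\tag{2.4}$$
*where*
$$\Theta=\frac{\pi}{2\tau\sigma(1-\gamma^2)},\qquad\sigma=m\cos\frac{\gamma\pi}2-\sqrt{1-m^2}\,\sin\frac{\gamma\pi}2>0.$$

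*Proof.* We have $\sigma=\sin(\arcsin m-\gamma\pi/2)$, which is positive by (2.1). Extend $M$ to the complexification of $H$, with inner product linear in the first variable. Then $\operatorname{Re}\langle M\xi,\xi\rangle\ge m\|\xi\|^2$ and $|\langle M\xi,\xi\rangle|\le\|\xi\|^2$. Therefore
$$|\operatorname{Im}\langle M\xi,\xi\rangle|\le\sqrt{1-m^2}\,\|\xi\|^2.$$
For $|z|=1$, $z\ne1$, we have $|\arg\varphi(z)|\le\gamma\pi/2$. Consequently
$$\operatorname{Re}\big(\overline{\varphi(z)}\langle M\xi,\xi\rangle\big)\ge\sigma|\varphi(z)|\,\|\xi\|^2.\tag{2.5}$$

Integrals without limits are taken over the unit circle with normalized arc length. There $|1-z|\le2|1-tz|$ for $0\le t\le1$, and $|1-z|^{-\gamma}$ is integrable. By dominated convergence, the $j$th Fourier coefficient of $\varphi$ is $a_j$ for $j\ge0$ and zero for $j<0$.

Set $G(z)=\sum_{k<n}g_kz^k$ and $h_k=\sum_{l\le k}a_{k-l}g_l$. Expanding $G$ and using (2.5), we get
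$$\sum_{k<n}\langle Mg_k,h_k\rangle=\operatorname{Re}\int\overline\varphi\,\langle MG,G\rangle\ge\sigma\int|\varphi|\,\|G\|^2.\tag{2.6}$$

Let $E(z)=\sum_{k<n}z^k$. For $0<|\omega|\le\pi$ we have $|E(e^{i\omega})|\le\min\{n,\pi/|\omega|\}$ and $|1-e^{i\omega}|\le|\omega|$. Thus
$$\int\frac{|E|^2}{|\varphi|}\le\frac1\pi\int_0^{\pi/n}n^2\omega^\gamma\,d\omega+\pi\int_{\pi/n}^\infty\omega^{\gamma-2}\,d\omega\le\frac{2\pi}{1-\gamma^2}\,n^{1-\gamma}.$$
Since $G(1)=\int G\overline E$, the Cauchy–Schwarz inequality and (2.6) yield
$$\tau\sum_{k<n}\langle Mg_k,h_k\rangle\ge\frac{\|G(1)\|^2}{4\Theta n^{1-\gamma}}.$$

Now $w_k-p=(u-p)-\tau h_k+\tau g_k$ and $\|M\|\le1$. The left side of (2.4) is therefore at most
$$\|G(1)\|\,\|u-p\|-\frac{\|G(1)\|^2}{4\Theta n^{1-\gamma}}\le\Theta n^{1-\gamma}\|u-p\|^2.\qquad\square$$

We can now prove the first convergence theorem.

**Theorem 2.3.** *Let $M$ be a multiplier with constant $m$ such that $MA_2$ is $\kappa$-strongly monotone. Suppose that $x^*\in VI(\Gamma,MA_2)$ satisfies (1.3) with $\rho\in[0,1/L)$. Let the parameters obey (2.1), and let*
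$$\mu_k\to0,\qquad n^{\gamma-1}\sum_{k<n}\mu_k\to\infty.\tag{2.7}$$
*Then, for every $u\in H$, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $x^*$. Moreover,*
$$\sum_{k<n}\big(r(w_k)^2+\mu_k\|w_k-x^*\|^2\big)=o(s_n).\tag{2.8}$$

*Proof.* Put $b_k=\|w_k-x^*\|^2$, $a=MA_2x^*$ and
$$F_k=\langle Mg_k,w_k-x^*\rangle-\tau\|g_k\|^2.$$
Since $A_2$ is Lipschitz, there is $K>0$ with $\|A_2w_k\|^2\le K(1+b_k)$ for all $k$. From (2.3), strong monotonicity of $MA_2$ and $2\tau\le\delta/2$, we obtain
$$F_k\ge\frac\delta2\|Dw_k\|^2+\mu_k\big(\kappa b_k+\langle a,w_k-x^*\rangle\big)-2\tau K\mu_k^2(1+b_k).$$

Fix $\varepsilon\in(0,\kappa/4)$. Lemma 1.5 and (2.2) give $\beta>0$ such that
$$\langle a,w_k-x^*\rangle\ge-\varepsilon(1+b_k)-\beta c_0^2\|Dw_k\|^2.$$
For all large $k$ we have $\mu_k\beta c_0^2\le\delta/4$ and $2\tau K\mu_k\le\varepsilon$. For those $k$,
$$F_k\ge\frac\delta4\|Dw_k\|^2+\frac\kappa2\mu_kb_k-2\varepsilon\mu_k.$$

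Sum these inequalities and apply Proposition 2.2 with $p=x^*$. The finitely many initial indices contribute a constant $K_\varepsilon$ independent of $n$, so
$$\sum_{k<n}\Big(\frac\delta4\|Dw_k\|^2+\frac\kappa2\mu_kb_k\Big)\le2\varepsilon s_n+\Theta n^{1-\gamma}\|u-x^*\|^2+K_\varepsilon.$$
By (2.7), the last two terms are $o(s_n)$. Since $\varepsilon$ is arbitrary, (2.2) gives (2.8). By convexity,
$$\|x_n-x^*\|^2\le\frac1{s_n}\sum_{k<n}\mu_kb_k\to0.\qquad\square$$

**Remark 2.4.** (i) Under the operator assumptions of [11], the theorem applies with $M=I$ and $\rho=0$, by Lemma 1.4(c). More generally, its limit solves Problem 1.2 whenever $M^*$ acts on $\Gamma-\Gamma$ as a positive multiple of the identity.

(ii) Let $C=H$, and let $B_1,B_2$ satisfy the assumptions of [11]. Suppose that only the distorted operators $A_1=SB_1$ and $A_2=SB_2$ can be evaluated, where $S$ is an unknown bounded coercive linear operator. Take $M=S^{-1}/\|S^{-1}\|$. Given a lower bound for its constant, Algorithm 1 converges to the exact solution of the undistorted problem.

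(iii) The choice $\mu_k=(k+1)^{-\nu}$ with $0<\nu<\gamma$ satisfies (2.7) and gives $\min_{k<n}r(w_k)=o(n^{-\nu/2})$.

**Example 2.5.** Regard $H=C=L^2((-1,1);\mathbb C)$ as a real Hilbert space. For $b\in H$, let
$$(A_1x)(t)=e^{2\pi i/3}\max\{t,0\}\,x(t),\qquad A_2x=x-b.$$
Then $L=1$, and $\Gamma$ consists of the functions vanishing on $(0,1)$. Let $M$ multiply by $1$ on $(-1,0)$ and by $e^{-\pi i/3}$ on $(0,1)$. Then $MA_1$ is monotone, and Theorem 2.3 applies with $m=1/2$ and $\rho=0$. By Remark 2.4(i), the limit solves Problem 1.2.

Condition (1.2) fails here at every solution and for every $\rho$, even locally. Indeed, if $\xi\ne0$ is supported in $(0,\varepsilon)$, then
$$\langle A_1\xi,\xi\rangle\le-\frac1{2\varepsilon}\|A_1\xi\|^2<0.$$

The method (1.1) also fails. Take $b=0$, $\chi=1$ and $\alpha_k=0$. For $t\in(0,1)$, one step multiplies $x_k(t)$ by $(1-\mu_k)(1-z+z^2)$, where $z=\lambda_kte^{2\pi i/3}$. Since
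$$|1-z+z^2|=\frac{|1+z^3|}{|1+z|}\ge1+(\lambda_kt)^3,$$
the iterates are unbounded whenever $x_1\notin\Gamma$ and all $\mu_k<1$.

In general $MA_2$ and $A_2$ select different points of $\Gamma$. To solve Problem 1.2 with no relation between $M$ and $A_2$, we run the recursion from many starting points. We compare the results by a variant of the regularized gap function of [7].

Let $U\subset H$ be countable and dense. For each integer $\ell\ge1$, fix parameters satisfying (2.1) for
$$m=1/\ell,\qquad\rho=(1-1/\ell)/L.\tag{2.9}$$
Enumerate all triples $(\ell,R,u)$ with $\ell\ge1$, $R>0$ rational and $u\in U$.

> **Algorithm 2**
>
> **Require:** $L$ and the enumeration above.
> **Ensure:** The sequence $\{x_n\}$.
> **for** $n=1,2,\dots$ **do**
> &emsp;**for** each of the first $n$ triples $(\ell,R,u)$ **do**
> &emsp;&emsp;Use the parameters of level $\ell$ and set $\mu:=n^{-\gamma}$.
> &emsp;&emsp;For $k=0,\dots,n-1$, compute
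> &emsp;&emsp;&emsp;$w_k:=u-\tau\sum_{l<k}a_{k-l}g_l$,
> &emsp;&emsp;&emsp;$d_k:=Dw_k$ if $\|w_k-u\|\le R$, and $d_k:=0$ otherwise,
> &emsp;&emsp;&emsp;$g_k:=d_k+\mu(w_k-u)$.
> &emsp;&emsp;Keep one $w_k$ minimizing $\|d_k\|^2+\mu\|w_k-u\|^2$.
> &emsp;**end for**
> &emsp;Let $Z_n$ be the set of kept points $z$ with $r(z)\le1/\log(n+1)$.
> &emsp;If $Z_n=\emptyset$, set $x_n:=0$. Otherwise let $x_n$ minimize over $Z_n$ the function
> $$\Psi_n(x):=\max_{z\in Z_n}\frac{\langle A_2x,x-z\rangle}{1+\|x-z\|^2}.$$
> **end for**

**Theorem 2.6.** *Let $H$ be separable, let $A_2$ be $\kappa$-strongly monotone, and let $x^*$ solve Problem 1.2. Suppose that (1.3) holds locally at $x^*$ for some multiplier $M$ and some $\rho\in[0,1/L)$. Then the sequence $\{x_n\}$ of Algorithm 2 converges strongly to $x^*$.*

No monotonicity is required of $A_1$ away from $x^*$, and $\Gamma$ may be nonconvex. The only constant of the problem that the algorithm uses is $L$.

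*Proof.* **Step 1: $\operatorname{dist}(x^*,Z_n)\to0$.** Choose $\ell$ so large that the hypothesis holds with the values $m,\rho$ in (2.9), and use the parameters of this level. The map $w\mapsto(Yw,Dw/\lambda)$ is continuous and takes $x^*$ to $(x^*,0)$. By Proposition 2.1, there is a rational $R>0$ such that (2.3) holds whenever $\|w-x^*\|\le2R$.

Put $K=\big(2(\Theta+1/m)/\delta\big)^{1/2}\ge1$, and take $u\in U$ with $\Delta:=\|u-x^*\|\le R/K$. For large $n$, the triple $(\ell,R,u)$ is used at stage $n$. In that run,
$$\langle Md_k,w_k-x^*\rangle\ge\delta\|d_k\|^2$$
for every $k$, because either $d_k=0$, or $d_k=Dw_k$ and $\|w_k-x^*\|\le2R$.

Write $t_k=\|w_k-u\|$. Then
$$\langle M(w_k-u),w_k-x^*\rangle\ge mt_k^2-t_k\Delta\ge\frac{3m}4t_k^2-\frac{\Delta^2}m.$$
Since $\mu\le1$ and $2\tau\le\delta/2\le m/4$, these inequalities give
$$\langle Mg_k,w_k-x^*\rangle-\tau\|g_k\|^2\ge\frac\delta2\big(\|d_k\|^2+\mu t_k^2\big)-\frac{\mu\Delta^2}m.$$

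Sum over $k<n$, apply Proposition 2.2, and use $n^{1-\gamma}=n\mu$. The kept point $z=w_k$ then satisfies
$$\|d_k\|^2+\mu t_k^2\le K^2\mu\Delta^2.$$
In particular $t_k\le K\Delta\le R$, so $d_k=Dz$. By (2.2),
$$r(z)\le c_0K\Delta\,n^{-\gamma/2},\qquad\|z-x^*\|\le(K+1)\Delta.$$
Hence $z\in Z_n$ for all large $n$, and $\limsup_n\operatorname{dist}(x^*,Z_n)\le(K+1)\Delta$. The constant $K$ does not depend on $u$, and $\Delta$ can be arbitrarily small. This proves Step 1.

For large $n$, choose $z_n\in Z_n$ with $z_n\to x^*$.

**Step 2: $\Psi_n(z_n)\to0$.** Clearly $\Psi_n(z_n)\ge0$. If the claim fails, there are $\varepsilon>0$ and, along a subsequence, points $z_n'\in Z_n$ with
$$\langle A_2z_n,z_n-z_n'\rangle\ge\varepsilon(1+\|z_n-z_n'\|^2).$$
Since $A_2z_n\to A_2x^*$, these points are bounded. Also $r(z_n')\to0$, so they have a weak cluster point $p\in\Gamma$. In the limit $\langle A_2x^*,x^*-p\rangle\ge\varepsilon$, contrary to $x^*\in VI(\Gamma,A_2)$.

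**Step 3: convergence.** Strong monotonicity and the choice of $x_n$ give
$$\frac{\kappa\|x_n-z_n\|^2}{1+\|x_n-z_n\|^2}\le\Psi_n(x_n)+\Psi_n(z_n)\le2\Psi_n(z_n)\to0.$$
Thus $x_n-z_n\to0$, and $x_n\to x^*$. □

**Remark 2.7.** The local hypothesis has a simple spectral test. Let $x^*\in\Gamma$ be an interior point of $C$. Suppose that $A_1$ has a Fréchet derivative $J$ at $x^*$ whose complex spectrum misses $(-\infty,0]$.

The principal square root $\Lambda=J^{1/2}$ is a real operator with spectrum in the open right half-plane. Hence $P=\int_0^\infty e^{-t\Lambda^*}e^{-t\Lambda}\,dt$ is bounded and self-adjoint, and $\Lambda^*P+P\Lambda=I$. For $M=\Lambda^*P$,
$$\langle Mx,x\rangle=\tfrac12\|x\|^2,\qquad\langle MJx,x\rangle=\tfrac12\|\Lambda x\|^2.$$
Since $\Lambda$ is invertible and $A_1x^*=0$, (1.3) holds locally with $\rho=0$ after scaling $M$. By comparison, pseudomonotonicity forces $\langle Jx,x\rangle\ge0$ for all $x$, and so confines the spectrum to the closed right half-plane.

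We turn to the sharpness of the hypotheses, beginning with the order $\gamma$.

**Proposition 2.8.** *Let the parameters of Algorithm 1 satisfy (2.1) and (2.7), except that $\sin(\gamma\pi/2)>m$. There is a linear problem in the plane that satisfies all other hypotheses of Theorem 2.3, has $x^*=0$, and makes $\{x_n\}$ unbounded for every $u\ne0$.*

*Proof.* Let $H=C=\mathbb C$ and $\vartheta=\arccos m$. Take the multiplication operators
$$M=e^{-i\vartheta},\qquad A_1=i\eta e^{i\vartheta},\qquad A_2=\varepsilon,$$
with small $\eta,\varepsilon>0$. Then $MA_1$ is skew and $MA_2$ is strongly monotone. Moreover $\tau Dw=bw$, where $b=i\tau\lambda\eta e^{i\vartheta}(1+O(\eta))$.

The formal series $W=\sum w_kz^k$ and $V=\sum\mu_kw_kz^k$ satisfy
$$\big(1+b(\varphi-1)\big)W=\frac u{1-z}-\tau\varepsilon(\varphi-1)V.\tag{2.10}$$
As $\eta\downarrow0$, the number $(b/(b-1))^{1/\gamma}$ tends to zero, and its argument tends to $-\gamma^{-1}\arcsin m\in(-\pi/2,0)$. Fix $\eta$ so small that
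$$z_0=1-(b/(b-1))^{1/\gamma}$$
satisfies $0<|z_0|<1$. Since $\varphi$ is univalent in the unit disc, $z_0$ is the only zero of $1+b(\varphi-1)$ there, and it is simple.

Suppose that $\{x_n\}$ is bounded. Then $\mu_kw_k=s_{k+1}x_{k+1}-s_kx_k=O(k)$, so $V$ is holomorphic in the disc. By (2.10), $W$ is the Taylor series of a meromorphic function in the disc with at most a simple pole at $z_0$. A pole would give $|w_k|\sim c|z_0|^{-k}$ with $c>0$. Then $\mu_k=O(k|z_0|^k)$, contrary to (2.7). So $W$ is holomorphic in the disc.

Fix $t\in(|z_0|,1)$, and let $\|\cdot\|_t$ be the $L^2$ norm on $|z|=t$. Parseval's identity and (2.10) on this circle give
$$\|V\|_t\le(\sup_k\mu_k)\|W\|_t\le K_1(|u|+\varepsilon\|V\|_t).$$
Evaluating (2.10) at $z_0$ and using Cauchy's formula gives $|u|\le K_2\varepsilon\|V\|_t$. The constants $K_1,K_2$ do not depend on $\varepsilon$ or $u$. If $K_1(K_2+1)\varepsilon<1$, it follows that $V=0$. This contradicts $V(0)=\mu_0u\ne0$. □

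The last result concerns all methods. A *deterministic method* knows $C$, $A_2$ and $L$. It chooses each query point and each output as a function of the values of $A_1$ received so far, and makes finitely many queries before each output. The proof uses a resisting oracle, in the manner of [14].

**Proposition 2.9.** *Let $C=H$ and $A_2x=x-e$, where $\|e\|=1$. Consider linear operators $A_1$ with $\|A_1\|\le3$ such that $MA_1$ is monotone for some bounded self-adjoint $M$.*

(i) *If $\dim H\ge2$, there is such an operator, with $M$ coercive, for which $A_1$ and $A_2$ map the line $\mathbb Re$ into itself while the solution of Problem 1.2 lies off this line.*

(ii) *If $H$ is not separable, no deterministic method converges to the solution for all such operators with $M$ coercive.*

(iii) *If $H=\ell^2$, no deterministic method converges to the solution for all such operators with $\langle Mx,x\rangle>0$ for $x\ne0$.*

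*Proof.* In every case $r$ is demiclosed, and the solution is $x^*=P_{\ker A_1}e$.

(i) For $f\perp e$ with $\|f\|\le1$, put $A_1x=\langle e+f,x\rangle e$. Let $M=A_1^*A_1+Q$, where $Q$ is the orthogonal projection onto $e^\perp$. Then
$$\langle MA_1x,x\rangle=\langle e+f,x\rangle^2,\qquad\|x\|^2\le2\langle e+f,x\rangle^2+3\|Qx\|^2\le3\langle Mx,x\rangle.$$
If $\|f\|=1$, then $x^*=(e-f)/2\notin\mathbb Re$.

(ii) Run the method on the preceding example with $f=0$, where $x^*=0$. Choose a unit vector $f$ orthogonal to $e$ and to the countably many query points. For this $f$ the method receives the same answers and produces the same outputs, although the solution is $(e-f)/2$.

(iii) Choose $f_1,f_2,\dots$ so that $e,f_1,f_2,\dots$ are orthonormal and their orthogonal complement $H_0$ is infinite-dimensional. For a sequence $(h_j)$ in $H_0$ whose nonzero terms are orthonormal, define
$$n_j=2^{-j}(e+f_j)-h_j,\qquad A_1x=\sum_{j\ge1}\langle n_j,x\rangle f_j.$$
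Then $\|A_1\|\le3$. Let $Q$ be the orthogonal projection onto $\{f_j:j\ge1\}^\perp$, and put $M=A_1^*A_1+Q$.

Since $A_1f_j=2^{-j}f_j$, the operator $A_1$ is injective on $\ker Q$. Thus $\langle Mx,x\rangle>0$ for $x\ne0$. Also $Mf_j=2^{-j}n_j$, so
$$\langle MA_1x,x\rangle=\sum_j2^{-j}\langle n_j,x\rangle^2\ge0.$$

If only finitely many $h_j$ are nonzero, every $x\in\ker A_1$ satisfies $\langle e,x\rangle=-\langle f_j,x\rangle$ for large $j$. The right side tends to zero, so $e\perp\ker A_1$ and $x^*=0$. If all $h_j$ are nonzero, then $e+\sum2^{-j}h_j\in\ker A_1$, and $x^*\ne0$.

Suppose that a method converges on all these problems. Having chosen $h_1,\dots,h_j$, with $j\ge0$, run it with the remaining terms equal to zero. Choose an output $x_{k_j}$ with $k_j\ge j$ and $\|x_{k_j}\|\le1/(j+1)$. Let $X_j$ be the finite set of points queried before this output. Choose a unit vector $h_{j+1}\in H_0$ orthogonal to $h_1,\dots,h_j$ and to $X_0\cup\dots\cup X_j$.

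The operator defined by the full sequence agrees on $X_j$ with the operator used at step $j$. On the full problem the method therefore produces the same outputs $x_{k_j}$. These tend to $0\ne x^*$, a contradiction. □Part (i) shows that, in Theorem 2.6, a method cannot be confined to the span of its starting point and the operator values it observes. Parts (ii) and (iii) show that neither separability nor coercivity can be omitted from that theorem for deterministic methods.

## 3. Conclusion

For solvable double-hierarchical problems with Lipschitz operators and a demiclosed residual, we replaced lower-level pseudomonotonicity by condition (1.3), with $\rho<1/L$ and an unknown multiplier $M$. Given bounds on $m$ and $\rho$, Algorithm 1 converges strongly in any Hilbert space to the point selected by a strongly monotone $MA_2$. In separable spaces, Algorithm 2 converges strongly to the point selected by a strongly monotone $A_2$, under the local condition alone.

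The wider class has a computational cost. Algorithm 1 stores all past directions and returns weighted means. Algorithm 2 searches over a dense set, and we claim no convergence rate for it. The endpoint $\sin(\gamma\pi/2)=m$ and the convergence of the unaveraged points $w_k$ in Algorithm 1 are not settled here.
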